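# Effective number of classes of a least extended variance estimator

Claude

*Autonomous unpublished manuscript*

*Nombre effectif de classes d'un estimateur de minimum de variance étendue*

**Abstract.** We study the minimizers of the extended variance on a cubic grid of $N$ units, with a Gaussian neighbourhood whose width is proportional to the side of the grid. The separation imposed on the centroids is assumed to vanish fast enough as $N\to\infty$. For every bounded density on the cube, the least extended variance is asymptotic to the minimum of Heskes's energy. For a string on a segment, with a density also bounded below, we find the exact order of the difference. Long optimal strings are then never ordered, and the number of classes needed to carry most of the mass is of order $N^{1/3}$. The same order holds for the uniform law in any dimension, if the grid has that dimension and the neighbourhood is wide enough.

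**Résumé.** Sur une grille cubique de $N$ unités, pour un voisinage gaussien de largeur proportionnelle au côté, une densité bornée et une séparation assez petite, le minimum de la variance étendue équivaut à celui de l'énergie de Heskes. Sur un segment, si la densité est de plus minorée, les ficelles optimales assez longues ne sont jamais ordonnées et leur nombre effectif de classes est d'ordre $N^{1/3}$.

## 1. Introduction

The extended variance is a standard measure of the organization of a Kohonen map (cf. Cottrell et al. [1]). Rynkiewicz [7] proved that the quasi-minimizers of its empirical version converge to its theoretical minimizers, when the centroids are kept a distance $\delta$ apart. We ask what classification is estimated in this way on a fine grid: **how many of its classes are really used?**

Throughout, $P$ is a law on $\Omega=[0,1]^d$ with a density $f\le B$.

**Definition 1.1.** Let $1\le e\le d$, $I=\{1,\dots,m\}^e$ and $N=m^e$. Unit $i$ has position $s_i=(i-\frac12\mathbf 1)/m$ in $S=[0,1]^e$. For a fixed $\sigma>0$, the neighbourhood function is
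$$\Lambda(i-j)=\gamma(s_i-s_j),\qquad \gamma(s)=\exp(-\|s\|^2/2\sigma^2).$$

**Definition 1.2.** A *map* is a family $x\in\Omega^I$ of distinct centroids, called a *string* if $e=1$. For $0<\delta\le N^{-1/d}$, $D_I^\delta$ is the nonempty compact set of maps whose centroids are at least $\delta$ apart. The *winner* $i_x(\omega)$ is the unit whose centroid is nearest to $\omega$, with ties broken lexicographically. The *class* of $i$ is $\{\omega\in\Omega: i_x(\omega)=i\}$.

**Definition 1.3.** Put $G_x(s,\omega)=\frac1{2N}\sum_j\gamma(s-s_j)\|x_j-\omega\|^2$. The extended variance and Heskes's energy (cf. Heskes [4], Luttrell [6]) are
$$V(x)=N\int G_x(s_{i_x(\omega)},\omega)\,dP,\qquad H(x)=N\int\min_{i\in I}G_x(s_i,\omega)\,dP .$$
We write $V^*_\delta=\min_{D_I^\delta}V$, $H^*=\min_{\Omega^I}H$ and $\chi_\delta=\{x\in D_I^\delta: V(x)\le V_\delta^*+1\}$.

Clearly $H^*\le V^*_\delta\le dN/2$. Both minima are of order $N$, because $\gamma$ is bounded below on $[-1,1]^e$.

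The theorem of [7] says the following for fixed $I$ and $\delta$. Almost surely, $V$ tends to $V_\delta^*$ along any maps of $D_I^\delta$ that minimize the empirical criterion up to a vanishing error. These estimators therefore eventually lie in $\chi_\delta$, and every statement about $\chi_\delta$ applies to them.

**Definition 1.4.** For $0<\eta<1$, the *effective number of classes* $K_\eta(x)$ is the smallest number of classes whose union has probability at least $1-\eta$.

One might expect $K_\eta$ to be of order $N$, and optimal strings on a segment to be ordered. Optimal K-means classes have masses of order $1/N$ when $f$ is also bounded below (cf. Graf et al. [3]), and the one-dimensional Kohonen algorithm with constant gain orders its centroids (cf. [1]). The closest work on the minimizers of $V$ is by Kohonen [5], whose continuum calculation gives them the same point density as in vector quantization, and by Rynkiewicz [8], who derives their first-order conditions assuming that no centroids collapse. Unused cells are known for criteria of the type of $H$ in noisy-channel quantization (cf. Farvardin and Vaishampayan [2]), but those cells are not Voronoi classes.

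Both expectations fail. For $d=e=1$, $f$ bounded below, $\delta\le N^{-5/3}$ and any $\sigma$, we show that optimal strings have $K_\eta\asymp N^{1/3}$ for small $\eta$, and that ordered strings miss the minimum by a constant factor (Theorem 4.1). The reason is that a few units can be displaced so as to win almost all observations, which imitates the free assignment in $H$. The other units must gather in heaps so as to win almost nothing. With $K$ heaps, these two operations have relative costs $K/N$ and $K^{-2}$, which balance at $K=N^{1/3}$.

We first carry out this construction in all dimensions, then prove that it cannot be improved on the segment. Section 5 gives two extensions. All results are asymptotic with $\sigma$ fixed. They do not cover a neighbourhood of fixed radius in grid units.

## 2. Comparison with Heskes's energy

**Theorem 2.1.** *There is $C=C(d,B,\sigma)$ such that, for all $N$ and $0<\delta\le N^{-1/d}$,*
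$$0\le V_\delta^*-H^*\le CN\left(N^{-2/(d+2e)}+\delta N^{1/d}\right).$$

Cut $\Omega$ into $q^d$ cubes $R$ of side $1/q$ and centre $z_R$. Let $R^+$ be the set of points within distance $\sqrt d/q$ of $R$. We first show that little is lost by assigning all of $R^+$ to one unit.

**Lemma 2.2.** *Let $x\in\Omega^I$ and $\phi=\min_iG_x(s_i,\cdot)$. There are units $\ell(R)$ such that*
$$\sum_R\int_{R^+}\big(G_x(s_{\ell(R)},\omega)-\phi(\omega)\big)\,d\omega\le C(d)\,q^{-2}.$$

*Proof.* For $v\in\mathbb R^d$, let $\tau(v)$ be the first unit attaining $\phi(v)$. Write $\Delta_u\phi(v)=\phi(v+u)+\phi(v-u)-2\phi(v)$. We have $\Delta_uG_x(s,\cdot)\le\|u\|^2$ and $G_x(s_{\tau(v)},v-u)\ge\phi(v-u)$. Hence
$$0\le G_x(s_{\tau(v)},v+u)-\phi(v+u)\le\|u\|^2-\Delta_u\phi(v).$$
Fix a smooth compactly supported $\psi\ge\mathbf 1_\Omega$. The function $\phi$ is locally bounded, uniformly in $x$ and $N$. So for $\|u\|\le2\sqrt d$,
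$$\int_\Omega\big(G_x(s_{\tau(v)},v+u)-\phi(v+u)\big)\,dv\le\|u\|^2\!\int\psi-\int\phi\,\Delta_u\psi\le C\|u\|^2 .$$
Integrating over $\|u\|\le2\sqrt d/q$ gives
$$\sum_Rq^d\int_R\int_{R^+}\big(G_x(s_{\tau(v)},\omega)-\phi(\omega)\big)\,d\omega\,dv\le Cq^{-2}.$$
Take $\ell(R)=\tau(v)$ at a point $v\in R$ where the inner integral is at most its mean. ∎

*Proof of Theorem 2.1.* Put $\theta=\delta N^{1/d}\le1$ and
$$q=\left\lfloor\tfrac1{16d}\min\big(N^{1/(d+2e)},1/\theta\big)\right\rfloor .$$
If $q=0$, the bound follows from $V\le dN/2$. Assume $q\ge1$.

*Rounding.* Let $x^0$ minimize $H$, and freeze an optimal assignment of the observations for $x^0$. The resulting cost is a quadratic function of the centroids, minimized at weighted means of the observations. It dominates $H$ and equals $H^*$ at $x^0$, so $x^0$ is its critical point. Let $x^1_j$ be the centre of a cube containing $x^0_j$. Then
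$$H(x^1)\le H^*+\tfrac12\sum_j\|x^1_j-x^0_j\|^2\le H^*+CNq^{-2}.$$
Apply Lemma 2.2 to $x^1$.

*Guards.* Let $M=2dq^d\le N$. Every unit lies in a subcube of $I$ of side $\lceil M^{1/e}\rceil$. We can therefore choose, one cube $R$ after another, disjoint sets of $2d$ units $j$ satisfying
$$\|s_j-s_{\ell(R)}\|\le C(q^d/N)^{1/e}.$$
Call them the *guards* of $R$, and call all other units *passive*. Let $n_R$ be the number of passive units with $x_j^1=z_R$, and put $\rho_R=\delta(1+n_R^{1/d})\le2\theta$.

Define $x$ as follows. Place these $n_R$ units at distinct points of $z_R+(\delta\mathbb Z^d\cap[-\rho_R,\rho_R]^d)$. Place the guards of $R$ at $z_R\pm2d\rho_R\mathbf e_k$, where $(\mathbf e_k)$ is the canonical basis. Since $\delta\le\rho_R$ and $2d\rho_R\le1/(4q)$, we have $x\in D_I^\delta$. On $S\times\Omega$,
$$|G_x-G_{x^1}|\le C(q^d/N+\theta).$$

*Classes.* Let $\omega=z_R+u$. Some coordinate of $u$ has modulus at least $\|u\|/\sqrt d$. So some guard of $R$ has squared distance to $\omega$ at most
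$$\|u\|^2-4\sqrt d\,\rho_R\|u\|+4d^2\rho_R^2 .$$
Each passive unit of $R$ has squared distance at least $\|u\|^2-2\sqrt d\,\rho_R\|u\|$, so it can win only if $\|u\|\le2d^{3/2}\rho_R$. The passive classes thus have total mass at most
$$C\sum_R\rho_R^d\le C\delta^d(q^d+N)\le C\theta .$$
The class of a guard of $R$ lies in $R^+$, because every cube contains a centroid.

Finally, $G_{x^1}$ is bounded and Lipschitz in $s$, uniformly in $N$. Collecting the estimates,
$$\frac{V(x)}N\le\frac{H(x^1)}N+C\left(q^{-2}+(q^d/N)^{1/e}+\theta\right).$$
The choice of $q$ gives the theorem. ∎

## 3. Limit maps

We now examine maps for which $\varepsilon(x):=(V(x)-H^*)/N$ is small.

Let $\Pi$ be the weakly compact set of laws on $S\times\Omega$ with second marginal $P$. For $\pi\in\Pi$, put
$$w_\pi(t)=\int\gamma(s-t)\,d\pi(s,\omega),\qquad y_\pi(t)=\frac1{w_\pi(t)}\int\gamma(s-t)\,\omega\,d\pi(s,\omega)\in\Omega .$$
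The function $y_\pi$ is real analytic on $\mathbb R^e$, and $\pi\mapsto y_\pi$ is continuous into $C^1(S)$. On $S$, the weight $w_\pi$ is bounded below independently of $\pi$. Huygens' formula reads
$$\int\gamma(s-t)\|z-\omega\|^2d\pi=\int\gamma(s-t)\|y_\pi(t)-\omega\|^2d\pi+w_\pi(t)\|z-y_\pi(t)\|^2.\tag{1}$$
For a continuous $z:S\to\Omega$, define
$$\mathcal G_z(s,\omega)=\tfrac12\int_S\gamma(s-t)\|z(t)-\omega\|^2dt,\qquad\mathcal E(\pi,z)=\int\mathcal G_z\,d\pi .$$

Consider maps $x=x^N$ along a sequence $N\to\infty$. Let $\pi_N$ be the law of $(s_{i_x(\omega)},\omega)$. We call the sequence *minimizing* if $\varepsilon=\varepsilon(x^N)\to0$ and $\pi_N$ converges to some $\pi$. Any sequence with $\varepsilon\to0$ has a minimizing subsequence.

Along a minimizing sequence, write $y_N=y_{\pi_N}$, $y=y_\pi$ and
$$r_N(s,\omega)=G_x(s,\omega)-\min_iG_x(s_i,\omega),\qquad r(s,\omega)=\mathcal G_y(s,\omega)-\min_S\mathcal G_y(\cdot,\omega).$$
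Estimates along such a sequence are understood for large $N$, with constants that may depend on the sequence.

**Lemma 3.1.** *Along a minimizing sequence:*

(a) *$\frac1N\sum_j\|x_j-y_N(s_j)\|^2\le C\varepsilon$ and $\int r_N\,d\pi_N\le\varepsilon$.*

(b) *There are sets $J_N$ of $o(N)$ units such that $\max_{j\notin J_N}\|x_j-y(s_j)\|\to0$. The points $s_j$, $j\notin J_N$, become dense in $S$, and $r_N\to r$ uniformly.*

(c) *The pair $(\pi,y)$ minimizes $\mathcal E$, and $r=0$ holds $\pi$-almost everywhere.*

(d) *The function $y$ is not constant, and the analytic function $F(s)=\frac{\partial\mathcal G_y}{\partial s^1}(s,\omega)\big|_{\omega=y(s)}$ is not identically zero.*

*Proof.* (a) Let $\bar x_j=y_N(s_j)$. Summing (1) over $t=s_j$ gives
$$V(x)\ge H(\bar x)+\tfrac12\sum_jw_{\pi_N}(s_j)\|x_j-\bar x_j\|^2,$$
and $H(\bar x)\ge H^*$. Also $\int r_N\,d\pi_N=(V(x)-H(x))/N\le\varepsilon$.

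(b) Take $J_N=\{j:\|x_j-y_N(s_j)\|>\varepsilon^{1/4}\}$, which has at most $C\sqrt\varepsilon N$ elements. Density follows, since every ball centred in $S$ contains a positive proportion of the $s_j$. By Riemann sums, $G_x\to\mathcal G_y$ uniformly, hence $r_N\to r$ uniformly.

(c) For any $\pi'\in\Pi$ and continuous $z$,
$$\mathcal E(\pi,y)=\lim\frac{H^*}N\le\lim\frac{H((z(s_j))_j)}N=\int\min_S\mathcal G_z(\cdot,\omega)\,dP\le\mathcal E(\pi',z).$$
Moreover $\int r\,d\pi=0$ by (a) and (b).

(d) Suppose that $y$ is constant. Then $\mathcal G_y(s,\omega)=\frac12a(s)\|y-\omega\|^2$, where $a(s)=\int_S\gamma(s-t)\,dt$ is minimal at each corner of $S$. Let $\pi'$ assign $\omega$ to the corner $\mathbf 0$ if its first coordinate is below the mean, and to the corner $\mathbf 1$ otherwise. Then $\mathcal E(\pi',y)\le\mathcal E(\pi,y)$.

The function $y_{\pi'}$ averages two distinct conditional means with nonconstant weights, so it differs from $y$. By (1), $\mathcal E(\pi',y_{\pi'})<\mathcal E(\pi',y)$, contradicting (c). Thus $y$ is not constant, and
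$$F(\mathbf 0)=\frac1{2\sigma^2}\int_St^1\gamma(t)\|y(t)-y(\mathbf 0)\|^2dt>0.\qquad∎$$

The consequence we need is that
$$r(s,y(s))>0\quad\text{whenever $s$ is interior to $S$ and }F(s)\ne0.\tag{2}$$
Almost every unit of the limit map is thus a suboptimal choice for the observations at its own centroid. Analyticity carries this defect from the border to the whole grid. This use of the identity theorem with a Gaussian kernel is in the spirit of Smith's argument on channel capacity [9].

**Lemma 3.2.** *Along a minimizing sequence with $d=e$, suppose that $f$ is bounded below and that $Dy$ is invertible at an interior point of $S$. Put $\alpha=\varepsilon+1/m$. Then there are $\eta,c>0$ such that $K_\eta(x)\ge c\,\alpha^{-d/2}$.*

*Proof.* By $C^1$ convergence and the inverse function theorem, some ball $A$ is contained in $y_N(S)$ for all large $N$. Put $\eta=P(A)/2$.

For $t$ in the cube of side $1/m$ centred at $s_j$, we have $\|x_j-y_N(t)\|\le\|x_j-y_N(s_j)\|+C/m$. The area formula and Lemma 3.1(a) give
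$$\int_A\min_k\|x_k-\omega\|^2d\omega\le\int_S\min_k\|x_k-y_N(t)\|^2\,|\det Dy_N(t)|\,dt\le C\alpha .$$
So for a large constant $L$, the points of $A$ farther than $L\sqrt\alpha$ from their centroid have mass at most $\eta/2$.

Any $K$ classes of total mass at least $1-\eta$ cover a part of $A$ of mass at least $\eta$. Therefore $\eta/2\le BK(2L\sqrt\alpha)^d$. ∎

## 4. Cube-root law on the segment

**Theorem 4.1.** *Let $d=e=1$, $0<b\le f\le B$ and $\sigma>0$. There are positive constants $c,C,\eta_0,N_0$, depending only on $P$ and $\sigma$, such that the following holds for $N\ge N_0$ and $0<\delta\le1/N$.*

(i) *$c\,(N^{1/3}+N^2\delta)\le V_\delta^*-H^*\le C\,(N^{1/3}+N^2\delta)$.*

(ii) *If $\delta\le c/N$, every increasing or decreasing string satisfies $V(x)\ge(1+c)V_\delta^*$.*

(iii) *If $\delta\le N^{-5/3}$ and $0<\eta\le\eta_0$, every $x\in\chi_\delta$ satisfies*
$$cN^{1/3}\le K_\eta(x)\le C_\eta N^{1/3},$$
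*where $C_\eta$ depends only on $P,\sigma,\eta$. Moreover, all but $\eta N$ of its centroids lie in a union of at most $C_\eta N^{1/3}$ intervals of total length at most $C_\eta N^{-2/3}$.*

*Proof.* We first work along an arbitrary minimizing sequence. By Lemma 3.1(d), the set
$$Z=\{0,1\}\cup\{s\in[0,1]:F(s)\,y'(s)=0\}$$
is finite, and so is $y^{-1}(y(Z))\cap[0,1]$. The interval $Y=y([0,1])$ has positive length, and its endpoints belong to $y(Z)$.

*Stray units.* Fix $\eta\in(0,1)$. Choose $\beta>0$ so small that the closed $2\beta$-neighbourhood $O$ of $y(Z)$ satisfies $P(O)\le\eta/2$, and $\{s\in[0,1]:y(s)\in O\}$ has length at most $\eta/2$.

Split the points of $[0,1]$ at distance at least $\beta$ from $y(Z)$ into the part $U$ inside $Y$ and the part $U'$ outside $Y$. The set $U$ is a finite union of closed intervals. The set $U'$ consists of at most two intervals, one at each end of $[0,1]$, at distance $\beta$ from $Y$.

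By (2), the continuous function $|y(s)-\omega|+r(s,\omega)$ is positive on $[0,1]\times U$. It is therefore at least $5\kappa$ there, for some $0<\kappa<\beta/2$. Call a unit $j$ *stray* if $|x_j-y_N(s_j)|>\kappa$. By Lemma 3.1(a), there are at most $C\varepsilon N$ stray units.

For large $N$ we have $|y_N-y|\le\kappa$ and $|r_N-r|\le\kappa$, and every point of $Y$ is within $\kappa$ of a centroid, by Lemma 3.1(b). Let $W$ be the set of $\omega\in U$ whose winner $j$ is not stray. For such $\omega$ we have $|y(s_j)-\omega|\le3\kappa$, hence $r_N(s_j,\omega)\ge\kappa$. Since $r_N(s_i,\cdot)\ge0$ for every unit $i$, Lemma 3.1(a) gives
$$P(W)\le\varepsilon/\kappa.\tag{3}$$

*Number of classes.* A centroid that is not stray lies within $2\kappa<\beta$ of $Y$, so it is not in $U'$. Classes are disjoint intervals containing their centroids. Hence at most two classes of non-stray units meet $U'$. These two classes and the stray classes cover everything outside $O\cup W$. By (3),
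$$K_\eta(x)\le C(\varepsilon N+1).\tag{4}$$

Lemma 3.2 applies because $y$ is not constant. With its value of $\eta$ and $\alpha=\varepsilon+1/N$, we obtain $c\alpha^{-1/2}\le CN\alpha$. Thus $\alpha\ge cN^{-2/3}$, and so
$$\varepsilon\ge cN^{-2/3}.\tag{5}$$

*Heaps.* If $j$ is not stray and $y(s_j)\notin O$, then $x_j\in U$. Since $j$ wins at $x_j$, we get $x_j\in W$. The remaining units number at most $(\eta/2+o(1))N$. Also, $W$ is obtained from $U$ by removing the stray classes. With (3) and $f\ge b$, this shows:

$$\begin{gathered}\text{all but $\eta N$ centroids lie in at most $C(\varepsilon N+1)$ intervals}\\ \text{of total length at most $C\varepsilon$.}\end{gathered}\tag{6}$$

Suppose that $x^N\in D_I^\delta$, where $\delta$ may depend on $N$. An interval of length $l$ then contains at most $1+l/\delta$ centroids. Taking $\eta=1/2$ in (6) gives $N/2\le C(\varepsilon N+1)+C\varepsilon/\delta$. As $\varepsilon\to0$,
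$$\varepsilon\ge cN\delta.\tag{7}$$

*Order.* Suppose that infinitely many $x^N$ are increasing, and keep only those. By Lemma 3.1(b), $y$ is nondecreasing. Being analytic and nonconstant, it is strictly increasing.

Let $\omega=y(t)$ and $0<t'<t<t''<1$. By Lemma 3.1(b), there are units $j',j''$ with $s_{j'}\to t'$, $s_{j''}\to t''$ and, eventually, $x_{j'}<\omega<x_{j''}$. The winner of $\omega$ lies between $j'$ and $j''$. Therefore $s_{i_x(\omega)}\to t$. Fatou's lemma and (2) now give
$$\liminf\varepsilon\ge\liminf\int r_N\,d\pi_N\ge\int_Yr(y^{-1}(\omega),\omega)\,dP>0,$$
a contradiction. The decreasing case is symmetric.

*Uniform constants.* The upper bound in (i) is Theorem 2.1. If the lower bound failed, there would be, for each $k$, a map in some $D_I^\delta$ with $N\ge k$ and $\varepsilon<(N^{-2/3}+N\delta)/k\le2/k$. A minimizing subsequence would contradict (5) and (7).

In the same way, the order argument gives $c_0>0$ such that $\varepsilon(x)\ge c_0$ for all monotone strings with $N$ large. If moreover $N\delta$ is small, then $V_\delta^*\le H^*+c_0N/2$ by (i). Hence $V(x)\ge V_\delta^*+c_0N/2\ge(1+c_0)V_\delta^*$, which is (ii).

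Under the hypotheses of (iii), $\varepsilon\le CN^{-2/3}$ uniformly on $\chi_\delta$. If no $\eta_0,c,N_0$ gave the lower bound, there would be maps in $\chi_\delta$ with $N\ge k$ and $K_{1/k}<N^{1/3}/k$. Since $K_\eta$ is nonincreasing in $\eta$, a minimizing subsequence would contradict Lemma 3.2.

For fixed $\eta$, a failure of the remaining assertions with $C_\eta=k$ forces $N\to\infty$ as $k\to\infty$. A minimizing subsequence would then contradict (4) or (6). This proves the cube-root law. ∎

## 5. Higher dimensions

In any dimension, either the limit map has everywhere lower rank than the grid, or a vanishing proportion of the classes carries almost all the mass.

**Theorem 5.1.** *Let $f\le B$, $\sigma>0$, $\delta=o(N^{-1/d})$ and $x^N\in\chi_\delta$. Every subsequence has a further subsequence along which $\frac1N\sum_j\|x^N_j-y(s_j)\|^2\to0$, for some nonconstant analytic $y$. If $Dy$ has rank $e$ at some point, then $K_\eta(x^N)=o(N)$ along it for every $\eta$. In particular, for strings in any dimension $d$, $K_\eta(x^N)=o(N)$ along the whole sequence.*

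*Proof.* By Theorem 2.1, we can extract a minimizing subsequence, and Lemma 3.1 gives the first assertion. Under the rank hypothesis, analyticity shows that the compact set
$$Z=\partial S\cup\{s\in S:F(s)=0\text{ or }\operatorname{rank}Dy(s)<e\}$$
is Lebesgue null. Let
$$\Gamma=\{(s,\omega):s\in S\setminus Z,\ r(s,\omega)=0,\ \|y(s)-\omega\|=\operatorname{dist}(\omega,y(S))\}.$$

We claim that $\pi(\Gamma)=0$. The pairs $(s,u)$ with $s\in S\setminus Z$ and $u\perp\operatorname{Im}Dy(s)$ form a smooth manifold of dimension $d$. If $(s,\omega)\in\Gamma$ and $u=\omega-y(s)$, then $(s,u)$ lies in this manifold and
$$\frac{\partial\mathcal G_y}{\partial s^1}(s,y(s)+u)=0 .$$
For fixed $s$, the left side is a polynomial in $u$ whose value at $0$ is $F(s)\ne0$. Its zero set is null in the normal space, and empty if $d=e$. By Fubini's theorem, these pairs form a null subset of the manifold. Their image under the smooth function $(s,u)\mapsto y(s)+u$ is null in $\mathbb R^d$. Since $P$ has a density, the claim follows.

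By Lemma 3.1(b), a winner $j\notin J_N$ satisfies $\|y(s_j)-\omega\|\le\operatorname{dist}(\omega,y(S))+o(1)$, uniformly in $\omega$. Fix $\kappa>0$, and consider the classes with $j\notin J_N$ and $\operatorname{dist}(s_j,Z)\ge\kappa$. For every $\beta>0$, the upper limit of their total mass is at most
$$\pi\{\operatorname{dist}(s,Z)\ge\kappa,\ \|y(s)-\omega\|\le\operatorname{dist}(\omega,y(S))+\beta\}.$$
This tends to $0$ with $\beta$, by the claim and Lemma 3.1(c). Hence $\limsup K_\eta/N$ is at most the volume of the closed $\kappa$-neighbourhood of $Z$, which tends to $0$ with $\kappa$.

For $e=1$, the rank hypothesis holds because $y$ is not constant. ∎

We do not determine the order of $K_\eta$ for general $d,e,P$ and $\sigma$. The next result shows that the exponent in Theorem 2.1 is optimal for every $d=e$, and that the cube-root law occurs in every dimension.

**Theorem 5.2.** *Let $d=e$ and let $P$ be uniform. There is $\sigma_0(d)$ such that the following holds for each $\sigma\ge\sigma_0(d)$ and each sufficiently small $\eta$. For large $N$, uniformly over $0<\delta\le N^{-5/(3d)}$ and $x\in\chi_\delta$,*
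$$V_\delta^*-H^*\asymp N^{1-2/(3d)},\qquad K_\eta(x)\asymp N^{1/3}.$$

*Proof.* Take $\sigma\ge2$ and a minimizing sequence, and put $\alpha=\varepsilon+1/m$.

*The winners are near the corners.* On $[-1,1]^d$ we have $\partial_k^2\gamma\le-c$. Since $y$ is not constant, $\frac1N\sum_j\|x_j-\omega\|^2$ is bounded below uniformly in $\omega$. So $G_x(\cdot,\omega)$ is uniformly concave in each coordinate. Replacing each coordinate of $i$ in turn by the better of $1$ and $m$ gives
$$r_N(s_i,\omega)\ge\frac cm\sum_k\min(i^k-1,m-i^k).$$
By Lemma 3.1(a) and Markov's inequality, the first marginal of $\pi$ is carried by the corners of $S$, and
$$K_\eta(x)\le C_\eta(m\alpha)^d.\tag{8}$$

*The limit has full rank for large $\sigma$.* For a law $\pi\in\Pi$ carried by the corners, put $\xi=2s-\mathbf 1\in\{\pm1\}^d$, $\bar\omega=\omega-\frac12\mathbf 1$ and $\mu_k=E_\pi[\xi^k\bar\omega]$. At a corner $s$,
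$$\gamma(s-t)=p(t)\prod_k(1+\xi^kT_k),\qquad T_k=\tanh\frac{t^k-1/2}{2\sigma^2},$$
where $p$ is a product of identical weights symmetric about $1/2$. In particular, $\partial_ky_\pi(\frac12\mathbf 1)=\mu_k/2\sigma^2$. It suffices to show that the $\mu_k$ are linearly independent.

Let $\langle\cdot\rangle$ denote the normalized average over $S$ with weight $p$. By (1) and Lemma 3.1(c), $\pi$ maximizes, among laws carried by the corners,
$$\Psi(\pi)=\left\langle\frac{\|E_\pi[\bar\omega\prod_k(1+\xi^kT_k)]\|^2}{E_\pi[\prod_k(1+\xi^kT_k)]}\right\rangle .$$
Under $\langle\cdot\rangle$, the $T_k$ are independent, symmetric and identically distributed. Put $\nu=\langle T_1^2\rangle$. As $\sigma\to\infty$, we have $\nu\to0$, $|T_k|\le C\sqrt\nu$ and $\langle T_1^4\rangle/\nu^2\to9/5$. A Taylor expansion, in which the terms of odd degree average to zero, gives
$$\Psi(\pi)=\nu\sum_k\|\mu_k\|^2+\nu^2\big(\Phi(\pi)+o(1)\big)\tag{9}$$
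uniformly in $\pi$. Here $\Phi$ is a fixed polynomial in finitely many moments of $\pi$.

For a unit vector $u$, the variable $u\cdot\bar\omega$ is symmetric and unimodal, with variance $1/12$. Its law is therefore a mixture of uniform laws on intervals $[-L,L]$, with $EL^2=1/4$. Hence $E|u\cdot\bar\omega|=EL/2\le1/4$. Equality forces $L=1/2$, so that $\|u\|_1=1$ and $\pm u$ is a basis vector. It follows that $\|\mu_k\|\le1/4$, with equality for all $k$ only if
$$\xi^k=\pm\operatorname{sign}\bar\omega^{l(k)}\quad\text{almost surely, for some indices }l(k).\tag{10}$$

For a law of the form (10), let $n_l$ be the number of $k$ with $l(k)=l$. Let $\Sigma_{l,h}$ be the elementary symmetric polynomial of degree $h$ in the corresponding variables $\pm T_k$. By independence,
$$\Psi=\frac1{16}\sum_l\left\langle\frac{(\Sigma_{l,1}+\Sigma_{l,3}+\cdots)^2}{1+\Sigma_{l,2}+\cdots}\right\rangle=\frac{d\nu}{16}-\frac{\nu^2}{16}\sum_ln_l(n_l-1)+O(\nu^3).$$
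When every $n_l$ equals $1$, the value is exactly $d\nu/16$.

Now let $\pi_\infty$ be any limit of maximizers as $\sigma\to\infty$. The maximizers satisfy $\Psi\ge d\nu/16$. By (9), $\pi_\infty$ has the form (10) and $\Phi(\pi_\infty)\ge0$. So every $n_l$ equals $1$, and the vectors $4\mu_k(\pi_\infty)$ are orthonormal. By compactness, the $\mu_k$ of every maximizer are linearly independent once $\sigma\ge\sigma_0(d)$.

*Conclusion.* For such $\sigma$, Lemma 3.2 and (8) give, for small $\eta$,
$$c\,\alpha^{-d/2}\le K_\eta(x)\le C_\eta(m\alpha)^d .$$
Hence $\varepsilon\ge cm^{-2/3}$ along every minimizing sequence. On the other hand, Theorem 2.1 gives $\varepsilon\le Cm^{-2/3}$ on $\chi_\delta$. Thus $K_\eta\asymp m^{d/3}=N^{1/3}$. The constants are made uniform by the subsequence argument that ends Section 4. ∎

## References

[1] M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing* 21 (1998) 119–138.

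[2] N. Farvardin, V. Vaishampayan, On the performance and complexity of channel-optimized vector quantizers, *IEEE Trans. Inform. Theory* 37 (1991) 155–160.

[3] S. Graf, H. Luschgy, G. Pagès, The local quantization behavior of absolutely continuous probabilities, *Ann. Probab.* 40 (2012) 1795–1828.

[4] T. Heskes, Energy functions for self-organizing maps, in: E. Oja, S. Kaski (Eds.), *Kohonen Maps*, Elsevier, 1999, 303–315.

[5] T. Kohonen, Comparison of SOM point densities based on different criteria, *Neural Computation* 11 (1999) 2081–2095.

[6] S. P. Luttrell, A Bayesian analysis of self-organizing maps, *Neural Computation* 6 (1994) 767–794.

[7] J. Rynkiewicz, Consistance d'un estimateur de minimum de variance étendue, arXiv:0802.3190.

[8] J. Rynkiewicz, Self Organizing Map algorithm and distortion measure, arXiv:0802.3150.

[9] J. G. Smith, The information capacity of amplitude- and variance-constrained scalar Gaussian channels, *Information and Control* 18 (1971) 203–219.
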